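# When is the general max-min fairness problem polynomial?

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A max-min fair vector of $m$ concave outcomes over a convex set is determined by $O(m^2)$ convex sub-problems. Three results are proved about the time needed to compute it. For multi-path routing over an infinite discounted horizon, no algorithm approximates the fair vector within any constant factor, even for two streams, and with $m$ streams the problem is equivalent to the $(m-1)$-st iterate of the halting problem. For implicitly given polytopes over which every linear programme is solved exactly in polynomial time, doubly exponential time always suffices and is sometimes necessary. For explicit polytopes, and outcomes that are a linear term plus a smooth strongly concave function of linear forms, one convex programme approximates the fair vector in polynomial time. This last guarantee holds with high probability when the outcomes are shifted by random offsets, which may be exponentially small.

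## 1. INTRODUCTION

When traffic streams compete for network capacity, a rule is needed to decide how much of each stream is carried. Maximising the revenue, or the smallest throughput, is a single optimisation problem. Max-min fairness (MMF) asks for more: the smallest throughput is to be as large as possible, then the second smallest, and so on.

Tomaszewski [1] showed that for any convex solution space and $m$ concave outcomes the fair vector is found by solving $O(m^2)$ convex sub-problems. He concluded that fairness adds little to the difficulty of the underlying problem. For explicit linear programmes, polynomial algorithms are indeed known [2]. In general, however, a count of sub-problems does not bound the running time, because the exact optimum of each sub-problem is part of the input of the next.

The following link-path routing problem serves as an example. Time is slotted, crossing a link takes one slot, and delivered traffic is discounted by a fixed rational factor $\beta\in(0,1)$.

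**Problem 1:** Max-min fair routing over time.

**indices**
- $e$: links
- $d=1,\dots,m$: streams
- $p\in P_d$: the listed admissible paths from the origin to the destination of stream $d$
- $t=0,1,2,\dots$: slots

**constants**
- $c_e$: capacity of link $e$, a positive integer
- $\ell_p$: number of links of path $p$
- $\tau_{ep}$: number of links that precede $e$ on $p$

**variables**
- $x_p(t)\ge0$: flow entering $p$ in slot $t$, with $x_p(t)=0$ for $t<0$

**objective**
- max-min fairness of the throughputs $y_d=\sum_{p\in P_d}\sum_t\beta^{t+\ell_p}x_p(t)$

**constraints**
$$\sum_{p\ni e}x_p(t-\tau_{ep})\le c_e\qquad\text{for all }e,t.$$

The feasible set is convex and compact in the product topology, and the throughputs are linear and continuous. Suppose that there are $P$ paths. Dropping all flow that enters from slot $H$ on leaves a finite linear programme, and changes each throughput by at most
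$$\beta^H P\max_e c_e/(1-\beta).\tag{1.1}$$
Hence the revenue and the smallest throughput can be maximised within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.

Three questions are answered below.

1. *Can the fair vector be computed whenever such single objectives can be optimised to any precision?* It cannot, and Problem 1 with two streams is a counterexample (Theorem 1).
2. *Is the problem polynomial if the sub-problems are solved exactly in polynomial time?* It is not, if the solution space is given implicitly through its solver (Theorem 2).
3. *Is there a broad non-linear class with a polynomial algorithm?* There is one under small random offsets of the outcomes. It contains all concave quadratic outcomes over explicit polytopes (Theorem 3).

Neither negative answer depends on an unproved complexity assumption.

## 2. PROBLEM AND ALGORITHM

Let $X$ be a compact convex set, let $f_i$, $i\in I=\{1,\dots,m\}$, be continuous concave functions on $X$, and let $Y=f(X)$. The sorted components of a vector $y$ are denoted by $y_{(1)}\le\dots\le y_{(m)}$. A solution $x^0\in X$ is max-min fair if its sorted outcome vector is lexicographically maximal. The vector $y^0=f(x^0)$ is unique [1, Proposition 3]. The algorithm of [1] finds it in at most $m$ iterations. Each iteration maximises a common lower bound on the unassigned outcomes, and then tests which of them cannot exceed that bound.

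Small errors in the sub-problems are known to cause large errors in the result [3,4]. For this reason relaxed notions of fairness were introduced in References [4,5]. They can be attained with approximate solvers, but they do not imply closeness to $y^0$. Reference [6] proves that every polytope is stable in the limit of vanishing errors, and gives a compact convex set that is not. These results concern the sensitivity of $y^0$ and the behaviour of particular methods, whereas Theorems 1 and 2 apply to all algorithms. For multi-commodity flows over a finite horizon, NP-hardness of the exact problem was proved in Reference [7].

Two classes of instances are considered besides Problem 1.

A family of instances $(X_w,f_w)$, indexed by binary strings $w$, is **exactly solvable** if it has the following properties:

- $X_w$ is a non-empty rational polytope.
- $f_w$ is a rational affine map that can be written down from $w$ in polynomial time.
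- A polynomial-time algorithm, given $w$ and any rational linear programme in $x$ and auxiliary variables, solves that programme exactly under the additional constraint $x\in X_w$.

Both sub-problems of [1] are programmes of this kind.

An instance is **$L$-regular** if $X=\{x:Ax\le a\}$ is a non-empty subset of $[0,1]^n$ and
$$f_i(x)=g_i(B_ix)+c_i\cdot x,$$
subject to the following conditions:

- The data $A,a,B_i,c_i$ are rational and have total encoding length at most $L$. A matrix $B_i$ may be empty.
- Each $g_i$ is twice continuously differentiable near $B_iX$. On $B_iX$, both $|g_i|$ and $\|\nabla g_i\|$ are at most $2^L$, and the eigenvalues of $-\nabla^2g_i$ lie in $[2^{-L},2^L]$.
- The values and gradients of $g_i$ at rational points can be computed to any number of bits in polynomial time.

This form of function is familiar from the error bounds of Luo and Tseng [8]. With $L$ polynomial in the input length, it covers linear and concave quadratic outcomes. It also covers logarithmic revenues and negated queueing delays, provided that the flows and residual capacities in them are bounded below on $X$ by a positive, possibly exponentially small, number.

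For regular instances the outcomes are taken to be $y_i(x)=f_i(x)+\xi_i$. The offsets $\xi_i\in[0,1]$ are independent and have densities at most $\varphi$, as in smoothed analysis [9,10]. The algorithm uses ordered weighted averaging, a known device for representing the MMF order [1,11]. What is new is that weights of polynomial length suffice for these non-linear outcomes.

**Algorithm 1:** Solves a regular max-min fairness problem with random offsets.

Step 0: Given an accuracy $\varepsilon$ and a failure probability $\pi$, put $\delta:=2^{-b}$. Here $b$ is the polynomial in $L$ and $\log(\varphi/\varepsilon\pi)$ provided by the proof of Theorem 3.

Step 1: Find $\tilde x\in X$ that maximises $W(x)=\sum_{k=1}^m\delta^k y_{(k)}(x)$ within an additive error $\delta^{m+1}$.

Step 2: Return $\tilde x$.

## 3. PROOF AND COMPLEXITY

The three subsections are independent, and their auxiliary notation is local.

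### 3.1. Routing over time

For a set $A$ of positive integers, let $A'$ be the set of indices of the machines that halt on empty input with oracle $A$. Put $\emptyset^{(0)}=\emptyset$ and $\emptyset^{(k+1)}=(\emptyset^{(k)})'$, so that $\emptyset^{(1)}$ is the halting problem [12].

The construction makes the optimal schedule of each stream perform an infinite computation. The capacity left for the next stream then encodes the limit of that computation. Two ingredients are borrowed: linear programmes can evaluate circuits [13], and heavy discounting can make prescribed dynamics optimal [14].

A *scheme* consists of finitely many variables $v$ and finitely many rows. Each variable belongs to a stream, has a rank $r(v)\in\{0,\dots,N-1\}$, and takes values $v(n)\ge0$ at steps $n\ge0$, with $v(-1)=0$. A row requires that, at every step $n$, a sum of terms $v(n)$ or $v(n-1)$ be at most a given capacity. Every variable occurs in some row, and at most once in each row. The outcome of a stream is
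$$\sum_v\sum_n\omega^{Nn+r(v)}v(n),$$
where $v$ ranges over its variables and $\omega=\beta^g$ for a positive integer $g$.

**Proposition 1:** From a scheme with positive integer capacities one can construct an instance of Problem 1 with the same outcome set, up to a known positive rational factor.

*Proof.* Put $D=gN$, number the rows $1,\dots,J$, and put $\ell_0=(D+2)(J+1)$. Create one link for each row, with the capacity of that row.

For each variable $v$ create a path of length $\ell_0+g\,r(v)$. It crosses link $j$ after $(D+2)j$ links if row $j$ contains $v(n)$, and after $(D+2)j+D$ links if row $j$ contains $v(n-1)$. These positions leave room for at least one link before, between and after the row links. Fill the remaining positions with private links whose capacity is the largest row capacity.

For each $s=0,\dots,D-1$, the flows entering in slots $s+Dn$ form an independent copy of the scheme, with outcomes multiplied by $\beta^{\ell_0+s}$. By convexity, the resulting outcome set is that of the scheme multiplied by $\sum_s\beta^{\ell_0+s}$. ∎

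A *circuit* is a one-stream scheme whose variables and rows are divided into gates. All variables of a gate have the same rank, and different gates have different ranks. There are two kinds of gate:

- A *simple gate* has one variable $v$ and one or more rows of the form $v(n)+(\text{inputs})\le c$.
- A *triple gate* has three variables and, for each pair $v,v'$ of them, a row $v(n)+v'(n)+(\text{input})\le c$. The input and the capacity are the same in all three rows.

An input is a variable of a lower-ranked gate at step $n$, or of any other gate at step $n-1$.

The *greedy schedule* processes the gates by step, and within a step by rank. A simple gate receives the least residual capacity of its rows. Each variable of a triple gate receives half of the residual capacity.

**Proposition 2:** If a circuit has at most $J$ rows, $\omega\le1/(12J)$, and the greedy schedule is non-negative, then that schedule is the unique maximiser of the outcome.

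*Proof.* The greedy schedule is feasible. Let $h$ be any feasible schedule minus the greedy one. For a gate $G$ at a given step, introduce the following quantities:

- $S_G$ is the sum of $h$ over its variables;
- $N_G$ is the sum of $\max(-h,0)$ over its variables;
- $E_G$ is the sum of $\max(-h,0)$ over its inputs.

For a simple gate, a row that is tight in the greedy schedule gives $S_G\le E_G$, and so $S_G\le E_G-N_G$. For a triple gate, any two components of $h$ sum to at most $E_G$. Hence $S_G\le\frac32E_G$ if $N_G=0$, and otherwise $S_G\le E_G+\min h\le E_G-N_G/3$. In all cases
$$S_G\le2E_G-N_G/3.\tag{3.1}$$

Let $w_G$ be the weight of $G$ in the outcome. A variable at a given step is an input of at most $J$ gate occurrences, and each of these has at most $\omega$ times its weight. All variables are bounded, so the sums below converge, and
$$\sum_Gw_GS_G\le\left(2J\omega-\tfrac13\right)\sum_Gw_GN_G\le-\tfrac16\sum_Gw_GN_G.$$
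The outcome therefore decreases unless all $N_G$ vanish. In that case $h\ge0$, all $E_G$ vanish, and (3.1) gives $h=0$. ∎

A finite or infinite binary word $b_1b_2\dots$ is encoded by $q=\sum_j(2b_j+1)4^{-j}$. The code of the characteristic word of a set $A$ is written $q(A)$. The letters of that word can be recovered from approximations of $q(A)$. This encoding, and the stack simulation below, are due to Siegelmann and Sontag [15,16].

**Proposition 3:** There is a circuit with an input variable $w$ and an output variable $o$ that has the following properties. Its first gate is the row $w(n)\le1-a$, and its other capacities are positive integers independent of $a$. If $a=q(A)$, or if $a=0$ and $A=\emptyset$, then the greedy schedule is non-negative, $o(n)\le1$, and
$$\sup_{n'\ge n}o(n')=q(A')\quad\text{for every }n.$$
Given an index $e$, one can also construct such a circuit in which this supremum is $1$ if $e\in A'$, and $0$ otherwise.

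*Proof.* Consider a machine with finite control and several binary stacks. In one step it may also load the word with code $a$ onto a stack. It may set $o$ to $1$, or to the code of a stack; at all other steps $o=0$. By loading and popping it can query $A$, with missing letters read as zero.

For $r=1,2,\dots$, the first machine outputs the code of the word of length $r$ whose $j$-th letter says whether machine $j$ with oracle $A$ halts within $r$ steps. These codes increase to $q(A')$. The second machine simulates machine $e$ with oracle $A$, and outputs $1$ at every step after it halts.

Put $\sigma(z)=\max(0,\min(1,z))$. A stack with code $q$ is non-empty exactly when $\sigma(4q)=1$, and its top letter is then $b=\sigma(4q-2)$. Popping gives $4q-2b-1$, and pushing a letter $b$ gives $(q+2b+1)/4$.

Represent each non-initial control state by a 0/1 coordinate. The indicator of the initial state is one minus their sum. The indicator $\chi$ of a transition is a minimum of 0/1 tests. Each new coordinate is the sum, over all transitions, of $\sigma(\min(\chi,\text{prescribed value}))$. The run is thus a recurrence
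$$s(n)=F(s(n-1),w(n)),\qquad s(-1)=0,\qquad w(n)=1-a,$$
that stays in a unit cube. The map $F$ is built from the constant $1$, negation, addition, halving and maximum.

Let $C$ be an integer that bounds the absolute values of all subexpressions of $F$ on the cube. Represent a value $\zeta$ by the flow $C+\zeta\ge0$. If $u$ and $u'$ represent $\zeta$ and $\zeta'$, the greedy schedule acts as follows.

| Gate | Value represented by $v$ |
|---|---|
| $v\le C+1$ | $1$ |
| $v+u\le2C$ | $-\zeta$ |
| $v+u+u'\le3C$ | $-\zeta-\zeta'$ |
| $v+u\le2C,\ v+u'\le2C$ | $-\max(\zeta,\zeta')$ |
| triple gate with input $u$ and capacity $3C$ | $-\zeta/2$ |

Double negation supplies distinct copies of a variable. The state coordinates and $w$ are stored as plain flows. Such a flow $s$ is read by the gate $v+s\le C$, which represents $-s$. A state coordinate is set to $\zeta$ by the gate $s+u\le C$, where $u$ represents $-\zeta$. Composing these gates gives the required circuit. ∎

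The first main assertion can now be proved.

**Theorem 1:** Fix a rational $\beta\in(0,1)$ and $m\ge2$, and consider the instances of Problem 1 with $m$ streams.

(a) An algorithm with oracle $\emptyset^{(m-1)}$ computes $y^0$ to any precision on all of them.

(b) There is one instance for which $\emptyset^{(m-1)}$ can be computed from arbitrarily precise approximations of $y^0$.

(c) For every constant $R\ge1$, the set $\emptyset^{(m-1)}$ can be computed from any oracle that returns the components of $y^0$ within a factor $R$ on all instances. In particular, no algorithm provides such an approximation for two streams.

*Proof.* (a) By (1.1), the set $Y$ can be computed to any precision in the Hausdorff distance. Hence the maximum over $Y$ of a computable 1-Lipschitz function is computable, and the same holds relative to any oracle.

Write $\gamma_k=y^0_{(k)}$. The number $\gamma_1=\max_Yy_{(1)}$ is computable. Suppose that $\gamma_1,\dots,\gamma_k$ are computable from $\emptyset^{(k-1)}$. For a rational $r$, the inequality $\gamma_{k+1}<r$ is equivalent to
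$$\max_{y\in Y}\min\{y_{(1)}-\gamma_1,\dots,y_{(k)}-\gamma_k,\ y_{(k+1)}-r\}<0.$$
This condition is semidecidable from $\emptyset^{(k-1)}$, and so decidable from $\emptyset^{(k)}$. By induction, all $\gamma_k$ are computable from $\emptyset^{(m-1)}$, uniformly in the instance.

Since $y^0$ is unique, $y^0_i<r$ is equivalent to
$$\max_{y\in Y}\min\{y_{(1)}-\gamma_1,\dots,y_{(m)}-\gamma_m,\ y_i-r\}<0.$$
The inequality $y^0_i>r$ is expressed in the same way, with $r-y_i$ as the last term. Both are semidecidable from $\emptyset^{(m-1)}$, which is enough to compute $y^0_i$.

(b) Give each stream $d<m$ a copy of the first circuit of Proposition 3, with input $w_d$ and output $o_d$, and omit the row of its first gate. Give stream $m$ a variable $w_m$ of rank $0$. Give each stream $d<m$ two more variables $z_d,\bar z_d$ of rank $0$. Add the row $w_1(n)\le1$ and, for $d<m$, the rows
$$\begin{aligned}z_d(n)+\bar z_d(n)&\le1,&\qquad o_d(n)+\bar z_d(n)&\le1,\\ z_d(n)+\bar z_d(n-1)&\le1,& z_d(n)+w_{d+1}(n)&\le1.\end{aligned}\tag{3.2}$$
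Choose $g$ so large that Proposition 2 applies to every circuit.

Finally, give each stream $d$ a variable of rank $0$ with a private row. Its capacity $k_d$ is chosen to exceed the sum of the upper bounds on all variables of stream $d-1$. A fair schedule saturates the private rows, and all schedules that do so have $y_1<\dots<y_m$. The fair schedules are therefore those that maximise $y_1$, then $y_2$, and so on.

Put $a_0=0$ and $a_d=q(\emptyset^{(d)})$ for $d\ge1$. It will be shown by induction that maximising $y_1,\dots,y_{d-1}$ restricts the remaining streams exactly by the condition
$$w_d(n)\le1-a_{d-1}\quad\text{for all }n.\tag{3.3}$$
For $d=1$ this is one of the rows. Assume it for some $d<m$.

The outcome $y_d$ has three parts, contributed by the circuit, by $z_d+\bar z_d$ and by the private variable. All three attain their separate maxima together: take the greedy schedule, $z_d\equiv1$, $\bar z_d\equiv0$, a saturated private row, and no flow in later streams. By Proposition 2, every maximiser therefore runs the greedy schedule and has $\bar z_d=1-z_d$.

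The rows (3.2) now say that $z_d$ is non-increasing and that $z_d(n)\ge o_d(n)$. By Proposition 3, this forces $z_d(n)\ge a_d$ for all $n$, and it permits $z_d\equiv a_d$. Only the last row of (3.2) connects stream $d$ with later streams, so (3.3) holds for $d+1$.

After Proposition 1 is applied, $y^0_m$ is a known positive rational multiple of $k_m+1-q(\emptyset^{(m-1)})$. This proves (b).

(c) Given $e$, let stream $m-1$ use the second circuit of Proposition 3. Then $a_{m-1}=1$ if $e\in\emptyset^{(m-1)}$, and $a_{m-1}=0$ otherwise. Replace $w_m$ by $k>R^2k_m$ copies, each with its own copy of the last row of (3.2). Now $y^0_m$ is a known multiple of $k_m+k(1-a_{m-1})$. Its two possible values differ by a factor greater than $R^2$, so an approximation within a factor $R$ distinguishes them. ∎

Theorem 1 also restricts methods that obtain fairness as a limit. By the limit lemma [12], a $j$-fold iterated limit of a computable array of vectors is computable from $\emptyset^{(j)}$. The instance in (b) thus requires $m-1$ nested limits. Already for three streams, no computable sequence of throughput vectors converges to its fair vector.

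### 3.2. Exactly solvable families

Fix a language $\mathcal L$ that is complete for 2-EXPTIME, the class of problems decidable in time $2^{2^{\mathrm{poly}}}$. By padding, assume that it is decided in time $O(2^{2^m})$ on strings of length $m$. Let $Q\ge2$ be a sufficiently large integer constant, and put
$$b_k=2^{Q^k},\qquad M_k=2^{b_k}.$$

For a string $w$ of length $m$, put $a_k=1/M_k$ for $k<m$. Put $a_m=1$ if $w\in\mathcal L$, and $a_m=0$ otherwise. Define affine functions of $x\in\mathbb R^m$ by
$$u_k=a_k-x_k,\qquad\Lambda_0=0,\qquad\Lambda_k=u_k+2M_k\Lambda_{k-1}.$$
Let $X^k$ be the set of points $x\in[0,1]^m$ that satisfy
$$u_i+M_i\Lambda_{i-1}\ge0,\qquad i=1,\dots,k,\tag{3.4}$$
and let $X_w=X^m$. Written in terms of $x$, these are capacity constraints with non-negative coefficients.

**Proposition 4:** Every rational linear programme with the additional constraint $x\in X_w$ can be solved exactly in time polynomial in the total length $s$ of the programme and $w$. If $m\ge4$ and $s\le b_{m-3}$, the answer returned does not depend on $a_m$.

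*Proof.* If $\Lambda_{i-1}\ge0$ and constraint $i$ of (3.4) holds, then
$$\Lambda_i\ge u_i\quad\text{and}\quad\Lambda_i\ge M_i\Lambda_{i-1}\ge\max(\Lambda_{i-1},-u_i).$$
Hence $\Lambda_k\ge\max_{i\le k}|u_i|$ on $X^k$. If $\Lambda_k\ge1/M_{k+1}$, then constraint $k+1$ follows from $u_{k+1}\ge-1$, and all later constraints follow in the same way. Thus, for $k<m$,
$$x\in X^k\ \text{ and }\ \max_{i\le k}|u_i|\ge1/M_{k+1}\quad\Longrightarrow\quad x\in X_w.\tag{3.5}$$

Let $j$ be the least positive index with $b_j\ge s$, and put $k=j+2$. Then $b_k\le s^{Q^3}$. If $k\ge m$, polynomial time suffices to decide whether $w\in\mathcal L$, to write down $X_w$, and to solve the programme. Assume from now on that $k<m$.

Solve the programme over the relaxation $X^k$, whose description has length polynomial in $b_k$ and does not involve $a_m$. If it is infeasible, so is the original programme. Suppose next that it has a finite optimum $\hat\zeta$. By a second linear programme, find an optimal solution $\hat x$ with the least value of $x_k$. The main claim is that
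$$\hat x_i\ne a_i\quad\text{for some }i\le k.\tag{3.6}$$

Suppose that the claim fails. Consider the solutions of the given programme that have $x\in[0,1]^m$ and $x_i=a_i$ for $i\le j$, without imposing (3.4). Let $Z\subseteq\mathbb R^3$ consist of the triples $(x_{k-1},x_k,\zeta)$ for which such a solution has objective value at least $\zeta$.

The set $Z$ is a projection of a polyhedron whose description has length polynomial in $b_j$. Facet and vertex complexities of polyhedra are polynomially related [17, Theorem 10.2]. Therefore $Z$ is described by non-trivial integer inequalities with coefficients bounded by a number $\Gamma$, where $\log\Gamma$ is polynomial in $b_j$. This polynomial does not depend on $Q$. Since $b_{k-1}=b_j^Q$, a large $Q$ ensures
$$M_{k-1}>4\Gamma^2,\qquad M_k\ge M_{k-1}^2.$$

It follows that no non-zero integer vector $(p,q,r)$ with entries bounded by $2\Gamma^2$ satisfies $pa_{k-1}+qa_k=r$. Indeed, the left side is less than $1$ in absolute value, so $r=0$. Then $|p|=|q|M_{k-1}/M_k<1$, so $p=q=0$.

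Consider the point $(a_{k-1},a_k,\hat\zeta)\in Z$. By optimality, some inequality of $Z$ is tight there. By the preceding paragraph, every tight inequality involves $\zeta$, and its coefficient is positive because $Z$ is unbounded below in $\zeta$. Any two tight inequalities are proportional, since otherwise eliminating $\zeta$ would give a forbidden integer relation. Near this point, $Z$ is therefore a half-space
$$\zeta\le\hat\zeta-g\,u_{k-1}-h\,u_k,$$
where $|g|\le\Gamma$, and either $h=0$ or $|h|\ge1/\Gamma$.

When $x_i=a_i$ for $i\le j$, the constraints (3.4) of $X^k$ reduce to $u_{k-1}\ge0$ and $u_k+M_ku_{k-1}\ge0$. They allow the directions $(u_{k-1},u_k)=(0,1)$ and $(1,-M_k)$. Optimality in these directions gives
$$0\le h\le g/M_k<1/\Gamma,$$
so $h=0$. But then the direction $(0,1)$ decreases $x_k$ at no loss in the objective, contrary to the choice of $\hat x$. This proves (3.6).

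The length of $\hat x$ is bounded by a polynomial in $b_k$ that does not depend on $Q$. For large $Q$, the non-zero difference in (3.6) is thus at least $1/M_{k+1}$ in absolute value. By (3.5), $\hat x\in X_w$, so $\hat x$ is optimal for the original programme.

Finally, suppose that the relaxation is unbounded. Since $x$ is bounded, an improving ray involves only auxiliary variables. The argument above, applied with a zero objective, shows that the original programme is feasible. It is therefore unbounded too.

If $s\le b_{m-3}$, then $k<m$ and $a_m$ is never used. ∎

**Theorem 2:** For every exactly solvable family, the fair vector can be computed in time $|w|^{2^{O(m)}}$. There is an exactly solvable family, with $m=|w|$, for which approximating the fair vector within a factor $2^m$ is 2-EXPTIME-hard. For this family no polynomial-time or exponential-time approximation algorithm of that quality exists.

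*Proof.* Apply the algorithm of [1]. Suppose that $w$ and the values assigned so far have total length at most $s$. One iteration then takes time at most $s^c$, and the new total length is also at most $s^c$, for a constant $c$. There are at most $m$ iterations, which gives the upper bound.

For the lower bound, take the polytopes $X_w$ above and the outcomes
$$f_k(x)=3k+x_k\quad(k<m),\qquad f_m(x)=3m(1+4^mx_m).$$
This family is exactly solvable by Proposition 4. Since $f_1<\dots<f_m$ throughout the cube, the fair solution is the lexicographically largest point of $X_w$.

That point is $a$. It is feasible, and if $x_i=a_i$ for all $i<k$, then (3.4) gives $x_k\le a_k$. Hence $y^0_m$ equals $3m(1+4^m)$ if $w\in\mathcal L$, and $3m$ otherwise. An approximation within a factor $2^m$ distinguishes the two cases. The last statement follows from the time hierarchy theorem. ∎

Proposition 4 also gives a black-box bound. An algorithm that sees $X_w$ only through this solver must pose a sub-problem of length greater than $2^{Q^{m-3}}$, however many calls it makes. There is no conflict with Reference [2], because the coefficients of $X_w$ are not part of the input.

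### 3.3. Regular instances with random offsets

Let $C_i$ be the matrix $B_i$ with the row $c_i$ appended, and let $C_J$ be the stack of the matrices $C_i$, $i\in J$. Norms are Euclidean. Regularity gives a number $K=2^{\mathrm{poly}(L)}$ such that $|y_i|\le K$ on $X$, $\|C_J\|\le K$, and the following inequalities hold whenever all their arguments lie in $X$:
$$|f_i(x)-f_i(x')|\le K\|C_i(x-x')\|,\tag{3.7}$$
$$\|C_i(x-x')\|\le K\big(|f_i(x)-f_i(x')|+\|B_i(x-x')\|\big),\tag{3.8}$$
$$f_i\big(\tfrac{x+x'}2\big)\ge\tfrac12f_i(x)+\tfrac12f_i(x')+\tfrac1K\|B_i(x-x')\|^2,\tag{3.9}$$
$$|f_i(x+u+w)-f_i(x+u)-f_i(x+w)+f_i(x)|\le K\|B_iu\|\,\|w\|.\tag{3.10}$$

A *slice* is a set $X(J,x)=\{x'\in X:C_Jx'=C_Jx\}$ with $x\in X$. The outcomes in $J$ are constant on it. If $\lambda\ge0$ and $x^*$ maximises $\lambda\cdot y$ on a slice, then (3.9) gives, for every $x$ in that slice,
$$\lambda\cdot y(x^*)-\lambda\cdot y(x)\ge\frac2K\sum_i\lambda_i\|B_i(x-x^*)\|^2.\tag{3.11}$$

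Used directly, (3.11) turns an error $\eta$ at one level of fairness into an error $\sqrt\eta$ at the next. After $m$ levels this would call for exponentially many bits. The purpose of the next two propositions is to avoid the square root. The first is a splitting argument of the kind used in Reference [18].

**Proposition 5:** For a suitable $K=2^{\mathrm{poly}(L)}$, any $x,x'\in X$ and $J\subseteq I$ admit a decomposition $x'-x=u+w$ such that
$$C_Ju=0,\qquad\|w\|\le K\|C_J(x'-x)\|,\qquad x+u\in X,\qquad x+w\in X.$$
In particular, the Hausdorff distance between $X(J,x)$ and $X(J,x')$ is at most $K\|C_J(x'-x)\|$.

*Proof.* Put $\Delta=x'-x$. Let $U$ be the set of vectors $u$ with $C_Ju=0$ for which each component of $Au$ lies between $0$ and the corresponding component of $A\Delta$. This polyhedron contains $0$, and $\Delta$ violates only its equations.

Hoffman's bound [19] states that the distance from a point to a non-empty polyhedron is at most a constant times the violation of its constraints. The constant depends only on the constraint matrix, and for a rational matrix its logarithm is polynomial in the encoding length [17, Chapter 10]. Hence some $u\in U$ has $\|\Delta-u\|\le K\|C_J\Delta\|$.

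Put $w=\Delta-u$. Each component of $A(x+u)$ and of $A(x+w)$ lies between the corresponding components of $Ax$ and $Ax'$. Both points therefore belong to $X$. ∎

For a slice $F$ and a non-empty set $R\subseteq I$, put
$$v(F,R,\xi)=\max_{x\in F}\min_{i\in R}y_i(x)=\min_\lambda\max_{x\in F}\lambda\cdot y(x),$$
where $\lambda$ ranges over the probability vectors on $R$. The equality is the minimax theorem. A minimising $\lambda$ is called a *multiplier*; it is a supergradient of the concave function $v(F,R,\cdot)$ at $\xi$.

A *chain* is a sequence $S_1,\dots,S_k$, $k\ge0$, of disjoint non-empty subsets of $I$. Its slices are $F_0=X$ and
$$F_l=X(S_1\cup\dots\cup S_l,\ x^l),$$
where $x^l$ is the maximiser of least norm in $v(F_{l-1},S_l,\xi)$. Put $J=S_1\cup\dots\cup S_k$ and $R=I\setminus J$. The slice $F_k$ depends measurably on the offsets in $J$, and does not depend on those in $R$. There are at most $(m+1)^m$ chains.

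**Proposition 6:** Let $M=8m^2(m+1)^m\varphi/\pi$. With probability at least $1-\pi$, every chain with $R\ne\emptyset$ has the following properties.

(i) The multiplier $\lambda$ of $v(F_k,R,\xi)$ is unique, and for every vector $h$ supported on $R$,
$$v(F_k,R,\xi+h)\ge v(F_k,R,\xi)+\lambda\cdot h-M\|h\|^2.$$

(ii) If $k\ge1$, then $|v(F_k,R,\xi)-v(F_{k-1},S_k,\xi)|\ge1/M$.

*Proof.* Fix a chain, condition on the offsets in $J$, and write $v=v(F_k,R,\cdot)$.

Along any coordinate $i\in R$, the function $v$ is concave with slopes in $[0,1]$. Its negated second derivative is thus a measure $\nu$ of mass at most $1$. By the Hardy–Littlewood maximal inequality [20, Theorem 7.4], the points $t$ at which $\nu((t-r,t+r))>Mr/m$ for some $r>0$ form a set of measure at most $6m/M$.

Except with probability $6m^2\varphi/M$, all partial derivatives $\lambda_i$ therefore exist at $\xi$, and
$$v(\xi+re_i)\ge v(\xi)+\lambda_ir-Mr^2/m\qquad\text{for all real }r.$$
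The point $\xi+h$ is the average of the points $\xi+|R|h_ie_i$, $i\in R$, so concavity gives the inequality in (i). Every supergradient must equal $\lambda$, which gives uniqueness.

The partial derivatives of $v$ are non-negative, and they sum to $1$ almost everywhere. For an interval $Z$, integration along each coordinate gives
$$\Pr[v\in Z]=\sum_{i\in R}\mathbb E\big[\mathbf 1_{\{v\in Z\}}\,\partial_iv\big]\le m\varphi|Z|.$$
The value $v(F_{k-1},S_k,\xi)$ is fixed by the conditioning. Hence (ii) fails with probability at most $2m\varphi/M$. A union bound over the chains completes the proof. ∎

**Theorem 3:** Consider an $L$-regular instance with independent offsets $\xi_i\in[0,1]$ of density at most $\varphi$, and let $\varepsilon,\pi\in(0,1)$. Algorithm 1 runs in time polynomial in $L$ and $\log(\varphi/\varepsilon\pi)$. With probability at least $1-\pi$, every component of $y(\tilde x)$ is within $\varepsilon$ of the corresponding component of the fair vector for the outcomes $f+\xi$.

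*Proof.* Assume the conclusions of Proposition 6, take $\delta\le1/2$, and let $x^0$ be a fair solution. Write $\alpha\lesssim\alpha'$ if $\alpha\le2^{p(L+\log M)}\alpha'$ for a fixed polynomial $p$.

A chain with $x^0\in F_k$ will be built one set at a time, starting from the empty chain. At a given stage write
$$F=F_k=X(J,x^0),\qquad\gamma=v(F,R,\xi),\qquad\eta=\|C_J(\tilde x-x^0)\|.$$
Let $\lambda^0$ be the multiplier of $v(F,R,\xi)$, and let $S$ be its support. The outcomes in $J$ are constant on $F$, so fairness implies that $x^0$ attains $\gamma$. Consequently $x^0$ maximises $\lambda^0\cdot y$ on $F$, and $y_i(x^0)=\gamma$ for $i\in S$.

It will be shown that $S$ can be appended to the chain, and that
$$\|C_{J\cup S}(\tilde x-x^0)\|\lesssim\eta+\sqrt\delta.\tag{3.12}$$

*Step A: the positive multipliers are not too small.* Order $S$ by decreasing $\lambda^0_i$, and let $T$ be a non-empty initial segment. Put
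$$\theta=\sum_{i\in S\setminus T}\lambda^0_i\Big/\min_{i\in T}\lambda^0_i.$$
Let $x^T$ be the maximiser of least norm in $v(F,T,\xi)$. Then $y_i(x^T)\ge\gamma$ for $i\in T$, and (3.11) gives
$$\sum_{i\in T}\lambda^0_i\Big(y_i(x^T)-\gamma+\frac2K\|B_i(x^T-x^0)\|^2\Big)\le2K\sum_{i\in S\setminus T}\lambda^0_i.$$
If $\theta\le1$, this inequality and (3.8) imply
$$0\le v(F,T,\xi)-\gamma\le2K\theta,\qquad\|C_T(x^T-x^0)\|\lesssim\sqrt\theta.\tag{3.13}$$

For $T=S$ one has $\theta=0$. Appending $S$ to the chain therefore gives a slice that contains $x^0$, as required.

For $T\ne S$, the value of $v(X(J\cup T,x^0),R\setminus T,\xi)$ is exactly $\gamma$. The point $x^0$ attains at least $\gamma$, and a larger value would give $\lambda^0\cdot y>\gamma$ at a point of $F$. If $\theta\le1$, then by (3.7), (3.13) and Proposition 5,
$$|v(X(J\cup T,x^T),R\setminus T,\xi)-v(F,T,\xi)|\lesssim\sqrt\theta.$$
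Property (ii) for the chain $S_1,\dots,S_k,T$ bounds the left side below by $1/M$. Thus $\theta\gtrsim1$ in all cases.

The ratio of any two consecutive positive multipliers is therefore $\gtrsim1$. The largest multiplier is at least $1/m$, and $m\le L$. Hence
$$\lambda^0_i\gtrsim1\qquad\text{for }i\in S.\tag{3.14}$$

*Step B: $\tilde x$ is nearly optimal on its own slice.* Put $\tilde F=X(J,\tilde x)$ and $\mu=\min_{i\in R}y_i(\tilde x)$. Suppose that $x\in\tilde F$ has $\min_{i\in R}y_i(x)=\mu+\Delta$ with $\Delta>0$. Let $l$ be the number of outcomes in $J$ that are below $\mu+\Delta$; these outcomes are the same at $x$ and at $\tilde x$.

In passing from $\tilde x$ to $x$, none of the first $l+1$ sorted outcomes decreases, and their sum increases by at least $\Delta$. Each later sorted outcome decreases by at most $2K$. Thus
$$\delta^{m+1}\ge W(x)-W(\tilde x)\ge\delta^{l+1}(\Delta-4K\delta).$$
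Since $l+1\le m$, it follows that
$$v(\tilde F,R,\xi)\le\mu+5K\delta.\tag{3.15}$$

*Step C: moving to the true slice costs only a second-order term.* Let $\lambda$ be a multiplier of $v(\tilde F,R,\xi)$, and put $\Phi=\lambda\cdot y$. By (3.15),
$$\mu\le\Phi(\tilde x)\le\max_{\tilde F}\Phi\le\mu+5K\delta.\tag{3.16}$$
Let $x^*$ maximise $\Phi$ on $F$. By Proposition 5, write $\tilde x-x^*=u+w$, where $\|w\|\le K\eta$, the point $\hat x=x^*+u$ lies in $F$, and $x^*+w$ lies in $\tilde F$.

Put $D=\Phi(x^*)-\Phi(\hat x)$. By (3.11) and the Cauchy–Schwarz inequality, $\sum_i\lambda_i\|B_iu\|\le\sqrt{KD/2}$. By (3.10) and (3.16),
$$D\le\Phi(x^*+w)-\Phi(\tilde x)+K\|w\|\sum_i\lambda_i\|B_iu\|\le5K\delta+K^2\eta\sqrt{KD/2}.$$
Hence $D\lesssim\delta+\eta^2$.

*Step D: the first-order terms cancel.* For $i\in R$ put $h_i=f_i(\tilde x)-f_i(\hat x)$, so that $\|h\|\lesssim\eta$. Using $\lambda$ in the minimax formula, and then (3.16), gives
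$$v(F,R,\xi+h)\le\Phi(x^*)+\lambda\cdot h=\Phi(\tilde x)+D\le\mu+5K\delta+D.$$
On the right, $\mu\le\lambda^0\cdot y(\tilde x)=\lambda^0\cdot y(\hat x)+\lambda^0\cdot h$. By property (i), the left side is at least $\gamma+\lambda^0\cdot h-M\|h\|^2$. The terms $\lambda^0\cdot h$ cancel, leaving
$$\gamma-\lambda^0\cdot y(\hat x)\le5K\delta+D+M\|h\|^2\lesssim\delta+\eta^2.$$
By (3.11) and (3.14), $\|B_i(\hat x-x^0)\|\lesssim\eta+\sqrt\delta$ for $i\in S$.

The outcome values remain to be compared. Proposition 5 gives $|v(\tilde F,R,\xi)-\gamma|\lesssim\eta$. Together with (3.15) and the bound on $h$, this shows that $\gamma-y_i(\hat x)\lesssim\eta+\delta$ for all $i\in R$. Since $\lambda^0\cdot y(\hat x)\le\gamma$, inequality (3.14) then gives $|y_i(\hat x)-\gamma|\lesssim\eta+\delta$ for $i\in S$. Now (3.8) and $\tilde x=\hat x+w$ yield (3.12).

*Accuracy and running time.* Initially $\eta=0$, and the chain exhausts $I$ after at most $m\le L$ stages. Iterating (3.12) and applying (3.7) gives
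$$|y_i(\tilde x)-y_i(x^0)|\lesssim\sqrt\delta\qquad\text{for all }i.$$
The error is thus at most $\varepsilon$ for some $\delta=2^{-b}$, where $b$ is polynomial in $L$ and $\log(\varphi/\varepsilon\pi)$.

The function $W$ is concave, being the minimum of the weighted sums of outcomes over all orderings of its weights. It is also Lipschitz with constant $2^{\mathrm{poly}(L)}$. Within its affine hull, $X$ contains a ball of radius $2^{-\mathrm{poly}(L)}$. The ellipsoid method [21] therefore performs Step 1 of the algorithm in time polynomial in $L$ and $b$, reading only polynomially many bits of the offsets. ∎

Since the running time depends on $\log\varphi$, the offsets may be drawn from an exponentially short interval. The guarantee refers to the perturbed instance, and no claim is made for every fixed choice of offsets.

Random offsets alone do not make the general problem tractable. In the hard instances of Theorems 1 and 2 the outcomes lie in disjoint ranges, which are more than one unit apart once the capacities in Theorem 1 are scaled. Offsets in $[0,1]$ leave their fair solutions unchanged.
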